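# A short convergence proof for asymptotical regularization with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence, stability and rate theorems of Zhong, Wang and Tong for their Newton-type asymptotical regularization of nonlinear ill-posed problems in Hilbert spaces. We keep their standing assumptions, in particular a strongly convex, possibly non-smooth penalty and the tangential cone condition near a solution. The proof applies one differential inequality twice, first to a solution and then to an iterate of smallest residual. For exact data, convergence in Bregman distance then follows from lower semi-continuity, without the abstract convergence criterion used before. The same estimate gives the rate under Hölder conditional stability. The cone constant $\eta$ and the inner tolerance $\gamma$ need only satisfy $\eta<\gamma<1$, with discrepancy parameter $\tau>(1+\eta)/(\gamma-\eta)$. The restriction $\gamma\le1-2\eta$ is used only to bound the penalty at intermediate iterates.

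**Keywords:** nonlinear inverse problems, asymptotical regularization, Bregman distance, convergence rate

## 1. Introduction

Consider an ill-posed equation

$$F(x)=y,\tag{1.1}$$

with a nonlinear operator $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ between real Hilbert spaces. The right-hand side is known through data $y^\delta$ with

$$\|y-y^\delta\|\le\delta.\tag{1.2}$$

Classical methods for this problem include the Landweber iteration, analyzed by Hanke, Neubauer and Scherzer [2], and its continuous version, the asymptotical regularization studied by Tautenhahn [12]. Inexact Newton methods [1, 9, 11] instead regularize a sequence of linearized equations. To recover sparse or piecewise constant solutions, a non-smooth convex penalty $\Theta$ has been built into the Landweber iteration [4, 7], its continuous version [14] and inexact Newton methods [3, 10].

In [15], Zhong, Wang and Tong proposed a continuous counterpart of the method of [3]. From the current pair $(\xi_n,x_n)$ one follows the flow

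$$\frac{d\xi}{dt}=F'(x_n)^*\big(y^\delta-F(x_n)-F'(x_n)(x(t)-x_n)\big),\qquad x(t)=\nabla\Theta^*(\xi(t)),$$

until the linearized residual has dropped by a factor $\gamma$. They assumed that $\Theta$ is strongly convex, that the tangential cone condition holds with constant $\eta<1/3$, and that $\eta<\gamma<1-2\eta$. They proved convergence for exact data in norm and in Bregman distance [15, theorem 3.11], stability [15, theorem 3.13], and a rate under Hölder conditional stability [15, theorem 4.2].

Their convergence proof follows the established route. It shows that the residuals contract, estimates the cross terms $\langle\xi_l-\xi_j,x_l-\hat x\rangle$ for a solution $\hat x$, and invokes a criterion of Jin and Wang [7, proposition 3.6], whose proof fills a separate section of [7]. Along this route one obtains a Cauchy subsequence from the three-point identity, shows that its limit $x_*$ has finite penalty, controls $\langle\xi_n,x_n-x_*\rangle$ by a double limit, and identifies $x_*$ by a further limiting argument; see also [4, 8]. The difficulty is that $\{\xi_n\}$ is not known to be bounded.

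We avoid these steps by letting an iterate play the role of the solution. The inequality which shows that the Bregman distance to a solution decreases is in fact two-sided, and it applies to any point of small residual (lemma 3.3). Applied to an iterate $x_m$ of smallest residual, it bounds $D_{\xi_j}\Theta(x_m,x_j)$ by the tail of a convergent series. We then let $m\to\infty$ *with $\xi_j$ fixed*, which needs only lower semi-continuity. The case $j=0$ is the bound on the penalty required for the rate. The convergence proof thus uses no three-point identity, cross-term estimate, contraction of residuals or abstract criterion.

Several ingredients are borrowed. Choosing an index of smallest residual is the device of [2], and it appears with convex penalties in [7, 14]. This device is what permits the wider range $\eta<\gamma<1$. Writing the Bregman distance through $\Theta^*$ is standard [6, 7]. The descent estimate for solutions, and the comparison of noisy iterates with a family of noise-free ones, follow [15] and its discrete predecessor [3]. Our contribution is the shorter passage from descent to convergence and to the rate. The outside results we use are the convex analysis recalled below, weak compactness of bounded sets, the Picard–Lindelöf theorem and Gronwall's inequality.

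Section 2 recalls the convex analysis. Section 3 formulates the method and proves termination, convergence (theorem 3.6) and stability (theorem 3.8). Section 4 proves the rate (theorem 4.2).

## 2. Tools from convex analysis

Let $\Theta:\mathcal X\to(-\infty,\infty]$ be proper and lower semi-continuous, with effective domain $\mathcal D(\Theta)$. Suppose it is strongly convex, that is, for some $c_0>0$,

$$\Theta(\lambda z+(1-\lambda)x)+c_0\lambda(1-\lambda)\|z-x\|^2\le\lambda\Theta(z)+(1-\lambda)\Theta(x)\tag{2.1}$$

for all $x,z\in\mathcal X$ and $\lambda\in[0,1]$. For a subgradient $\xi\in\partial\Theta(x)$, the Bregman distance

$$D_\xi\Theta(z,x):=\Theta(z)-\Theta(x)-\langle\xi,z-x\rangle$$

is then at least $c_0\|z-x\|^2$. By [13, corollary 3.5.11], the conjugate $\Theta^*(\xi):=\sup_z\{\langle\xi,z\rangle-\Theta(z)\}$ is finite and Fréchet differentiable on $\mathcal X$, with

$$\|\nabla\Theta^*(\xi)-\nabla\Theta^*(\bar\xi)\|\le\frac{\|\xi-\bar\xi\|}{2c_0}.\tag{2.2}$$

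The relations $x=\nabla\Theta^*(\xi)$, $\xi\in\partial\Theta(x)$ and $\Theta(x)+\Theta^*(\xi)=\langle\xi,x\rangle$ are equivalent. Hence, for $x=\nabla\Theta^*(\xi)$,

$$\Delta(z,\xi):=\Theta(z)+\Theta^*(\xi)-\langle\xi,z\rangle=D_\xi\Theta(z,x)\ge c_0\|z-x\|^2,\tag{2.3}$$

and $\Delta(x,\xi)=0$. The function $\Delta$ is lower semi-continuous in $z$. For fixed $z\in\mathcal D(\Theta)$, it is continuously differentiable in $\xi$ with gradient $x-z$.

## 3. Convergence of the asymptotical method

We work under the standing assumptions of [15].

**Assumption 3.1.** $\Theta$ is proper and weakly lower semi-continuous, and (2.1) holds.

**Assumption 3.2.** There are $\rho>0$, $x_0\in\mathcal X$ and $\xi_0\in\partial\Theta(x_0)$ with the following properties.

(a) The ball $B:=\{x:\|x-x_0\|\le2\rho\}$ lies in $\mathcal D(F)$, and some solution $\tilde x$ of (1.1) satisfies $D_{\xi_0}\Theta(\tilde x,x_0)\le c_0\rho^2$.

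(b) $F$ is weakly closed.

(c) On $B$, the operator $F$ is continuously Fréchet differentiable, $\|F'(x)\|\le L$, and for some $0\le\eta<1$,

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|,\qquad x,z\in B.\tag{3.1}$$

Let $x^\dagger$ be a solution of (1.1) such that

$$\Delta(x^\dagger,\xi_0)=\min\{\Delta(z,\xi_0):z\in\mathcal D(F),\ F(z)=y\}\le c_0\rho^2.\tag{3.2}$$

It exists because a minimizing sequence is bounded by (2.3), and any weak subsequential limit is a minimizer by (b) and weak lower semi-continuity. By (2.3), $\|x^\dagger-x_0\|\le\rho$. We do not need its uniqueness.

### 3.1. Asymptotical method in noisy case

We allow $\delta=0$ in this subsection, so that nothing has to be repeated for exact data. The dependence of the iterates on $y^\delta$ is suppressed.

**Algorithm 1.** Start from $(\xi_0,x_0)$ at a fixed time $T_0$. For $n=0,1,\dots$, put $r_n:=y^\delta-F(x_n)$ and $A_n:=F'(x_n)$, and do the following.

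1. If $\|r_n\|\le\tau\delta$, set $n_\delta:=n$ and stop.
2. Otherwise solve, for $t\ge T_n$ and with $\xi(T_n)=\xi_n$,
$$\xi'(t)=A_n^*s_n(t),\qquad s_n(t):=r_n-A_n(x(t)-x_n),\qquad x(t):=\nabla\Theta^*(\xi(t)).\tag{3.3}$$
3. Choose $T_{n+1}>T_n$ such that
$$\|s_n(t)\|\ge\gamma\|r_n\|\ \text{ on }[T_n,T_{n+1}],\qquad\|s_n(T_{n+1})\|=\gamma\|r_n\|,\tag{3.4}$$
and set $(\xi_{n+1},x_{n+1}):=(\xi(T_{n+1}),x(T_{n+1}))$.

If the algorithm never stops, set $n_\delta:=\infty$.

Any time satisfying (3.4) is allowed, so both the noisy and the noise-free algorithm of [15] are covered. By (2.2), the right-hand side of (3.3) is globally Lipschitz in $\xi$. The equation therefore has a unique $C^1$ solution on $[T_n,\infty)$.

We require

$$\eta<\gamma<1,\qquad\tau>\frac{1+\eta}{\gamma-\eta},\tag{3.5}$$

and write

$$a:=1-\frac{\eta+(1+\eta)/\tau}{\gamma}\in(0,1),\qquad K:=1+\frac{1+2\eta}{\gamma}.$$

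The condition on $\tau$ is the one on which the estimates (3.12) and (4.3) of [15] rest. It is no restriction when $\delta=0$, since the algorithm then does not depend on $\tau$.

**Lemma 3.3.** *Let assumptions 3.1 and 3.2 hold. Suppose that $x_n\in B$ and that $z\in B\cap\mathcal D(\Theta)$ satisfies $\|F(z)-y^\delta\|\le\theta\|r_n\|$ with $\theta\ge0$. Then, at every $t\ge T_n$ with $\|s_n(t)\|\ge\gamma\|r_n\|$, the solution of (3.3) satisfies*

$$\Big|\frac{d}{dt}\Delta(z,\xi(t))+\|s_n(t)\|^2\Big|\le\frac{\eta+(1+\eta)\theta}{\gamma}\,\|s_n(t)\|^2.\tag{3.6}$$

**Proof.** Put

$$e:=r_n-A_n(z-x_n)=\big(y^\delta-F(z)\big)+\big(F(z)-F(x_n)-A_n(z-x_n)\big).$$

By (3.1), $\|e\|\le(\theta+\eta(1+\theta))\|r_n\|$. Since $A_n(x(t)-z)=e-s_n(t)$, the chain rule gives

$$\frac{d}{dt}\Delta(z,\xi(t))=\langle A_n^*s_n(t),x(t)-z\rangle=-\|s_n(t)\|^2+\langle s_n(t),e\rangle.$$

Now use the Cauchy–Schwarz inequality and $\|r_n\|\le\|s_n(t)\|/\gamma$. $\square$

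We apply the lemma to a solution, with $\theta=1/\tau$, and to an iterate, with $\theta=1$. Write

$$E_n:=\int_{T_n}^{T_{n+1}}\|s_n(t)\|^2\,dt.$$

**Proposition 3.4.** *Let assumptions 3.1 and 3.2 and condition (3.5) hold.*

(i) *Every step of algorithm 1 can be carried out, and all $x_n$ lie in $B$. For every solution $\hat x\in B\cap\mathcal D(\Theta)$ of (1.1),*

$$aE_n\le\Delta(\hat x,\xi_n)-\Delta(\hat x,\xi_{n+1})\quad(n<n_\delta),\qquad\sum_{n<n_\delta}E_n\le\frac{c_0\rho^2}{a}.\tag{3.7}$$

(ii) *If $j\le m\le l\le n_\delta$ are nonnegative integers and $\|r_m\|=\min_{j\le n\le l}\|r_n\|$, then*

$$\Delta(x_m,\xi_j)+\Delta(x_m,\xi_l)\le K\sum_{n=j}^{l-1}E_n.\tag{3.8}$$

**Proof.** (i) Suppose inductively that $\Delta(x^\dagger,\xi_n)\le c_0\rho^2$, which is true for $n=0$. Then $\|x_n-x^\dagger\|\le\rho$, so $x_n\in B$. If the algorithm does not stop at $n$, then $\|F(\hat x)-y^\delta\|\le\delta<\|r_n\|/\tau$. As long as $\|s_n(t)\|\ge\gamma\|r_n\|$, lemma 3.3 gives

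$$\frac{d}{dt}\Delta(\hat x,\xi(t))\le-a\|s_n(t)\|^2\le-a\gamma^2\|r_n\|^2<0.$$

This cannot last forever, because $\Delta\ge0$. As $s_n$ is continuous and $s_n(T_n)=r_n$, a time satisfying (3.4) exists. Integration up to any such time gives the first inequality in (3.7). The choice $\hat x=x^\dagger$ completes the induction and, after summation, gives the second.

(ii) For $j\le n<l$, lemma 3.3 applies with $z=x_m$ and $\theta=1$. After integration it gives

$$|\Delta(x_m,\xi_{n+1})-\Delta(x_m,\xi_n)|\le KE_n.$$

Sum over $j\le n<m$ and over $m\le n<l$, and use $\Delta(x_m,\xi_m)=0$. $\square$

**Corollary 3.5.** *Under the same conditions, if $n_\delta=\infty$, then $\{x_n\}$ converges and $r_n\to0$. In particular, $n_\delta$ is finite whenever $\delta>0$.*

**Proof.** Given $j\le l$, choose $m$ as in proposition 3.4(ii). By (2.3), (3.8) and (3.7),

$$c_0\|x_j-x_l\|^2\le2\Delta(x_m,\xi_j)+2\Delta(x_m,\xi_l)\le2K\sum_{n\ge j}E_n\longrightarrow0\qquad(j\to\infty).$$

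Thus $\{x_n\}$ is a Cauchy sequence. By (3.4),

$$(1-\gamma)\|r_n\|\le\|r_n-s_n(T_{n+1})\|\le L\|x_{n+1}-x_n\|\longrightarrow0.$$

For $\delta>0$ this contradicts $\|r_n\|>\tau\delta$ for all $n$. $\square$

### 3.2. Asymptotical method in noise-free case

For $\delta=0$ we denote the stopping index by $n_*\le\infty$. If it is finite, then $F(x_{n_*})=y$, and we continue the sequence $(\xi_n,x_n)$ as a constant. The following main result contains [15, theorem 3.11].

**Theorem 3.6.** *Let assumptions 3.1 and 3.2 hold and let $\eta<\gamma<1$. For every sequence $\{(\xi_n,x_n)\}$ generated by algorithm 1 with $\delta=0$, there is a solution $x_*\in B\cap\mathcal D(\Theta)$ of (1.1) such that*

$$\|x_n-x_*\|\to0\qquad\text{and}\qquad D_{\xi_n}\Theta(x_*,x_n)\to0.$$

*Moreover, $x_*=x^\dagger$ if the null spaces satisfy*

$$\mathcal N(F'(x^\dagger))\subset\mathcal N(F'(x))\qquad\text{for all }x\in B.\tag{3.9}$$

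**Proof.** If $n_*<\infty$, take $x_*=x_{n_*}$. Otherwise corollary 3.5 and the continuity of $F$ give $x_n\to x_*\in B$ with $F(x_*)=y$. The positive numbers $\|r_n\|$ tend to zero, so infinitely many $m$ satisfy $\|r_m\|=\min_{n\le m}\|r_n\|$. Fix $j$, take $l=m$ in (3.8), and let $m\to\infty$ through these indices. Lower semi-continuity yields

$$\Delta(x_*,\xi_j)\le K\sum_{n\ge j}E_n.\tag{3.10}$$

Hence $x_*\in\mathcal D(\Theta)$ and $\Delta(x_*,\xi_j)\to0$.

Now assume (3.9). By (3.1), $F'(x^\dagger)(x_*-x^\dagger)=0$, so $A_n(x_*-x^\dagger)=0$ for all $n$. Then (3.3) shows that

$$\Delta(x^\dagger,\xi_n)-\Delta(x_*,\xi_n)=\Theta(x^\dagger)-\Theta(x_*)+\langle\xi_n,x_*-x^\dagger\rangle$$

does not depend on $n$. By (3.2), it is nonpositive for $n=0$. Therefore

$$c_0\|x^\dagger-x_n\|^2\le\Delta(x^\dagger,\xi_n)\le\Delta(x_*,\xi_n)\to0,$$

and $x_*=x^\dagger$. $\square$

**Remark 3.7.** For $l=m$, an estimate of the type (3.8) also follows from the three-point identity and the cross-term bounds in [7, 15]. The saving here is twofold. Estimate (3.8) needs no computation beyond the one already made for descent, and the limit (3.10) replaces the analysis of $\langle\xi_n,x_n-x_*\rangle$.

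### 3.3. Stability results

Let $\|y^{\delta_k}-y\|\le\delta_k$ with $0<\delta_k\to0$. A superscript $k$ marks the quantities generated from $y^{\delta_k}$, and $n_k:=n_{\delta_k}$. Parts (i) and (ii) below contain [15, theorem 3.13]. Part (iii) is the regularization property.

**Theorem 3.8.** *Let assumptions 3.1 and 3.2 and condition (3.5) hold. After passing to a subsequence in $k$, there is a noise-free sequence $\{(\xi_n,x_n)\}$ generated by algorithm 1, with stopping index $n_*$ and limit $x_*$, such that the following hold as $k\to\infty$.*

(i) *For each integer $n\le n_*$, we have $n\le n_k$ for large $k$, and $\xi_n^k\to\xi_n$.*

(ii) *For each integer $n\le\liminf_k n_k$, we have $D_{\xi_n^k}\Theta(x_n,x_n^k)\to0$.*

(iii) *$D_{\xi_{n_k}^k}\Theta(x_*,x_{n_k}^k)\to0$ and $x_{n_k}^k\to x_*$.*

*Under (3.9), part (iii) holds for the whole sequence with $x_*=x^\dagger$.*

**Proof.** We construct the noise-free sequence inductively. Part (i) is clear for $n=0$. Suppose it holds for $n$. If $r_n=0$, then $n_*=n$ and the construction ends. Otherwise, by continuity,

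$$x_n^k\to x_n,\qquad A_n^k\to A_n,\qquad r_n^k\to r_n\ne0,$$

so $n<n_k$ for large $k$. By (3.4) and (3.7), the lengths $h_k:=T_{n+1}^k-T_n^k$ satisfy $a\gamma^2\|r_n^k\|^2h_k\le c_0\rho^2$. Pass to a subsequence with $h_k\to h$.

Shift the starting times to zero, and write (3.3) as $u_k'=G_k(u_k)$ for noisy data and $u'=G(u)$ for exact data. The maps $G_k$ have the common Lipschitz constant $\Lambda=L^2/(2c_0)$ and converge to $G$ uniformly on bounded sets. For every $H>0$, Gronwall's inequality gives

$$\sup_{[0,H]}\|u_k-u\|\le e^{\Lambda H}\Big(\|\xi_n^k-\xi_n\|+H\sup_{[0,H]}\|G_k(u)-G(u)\|\Big)\to0.$$

Hence $s_n^k(T_n^k+\cdot)\to s_n(T_n+\cdot)$ uniformly on bounded intervals. Both relations in (3.4) therefore pass to the limit with $T_{n+1}:=T_n+h$, and the equality forces $h>0$. This is an admissible step, and $\xi_{n+1}^k=u_k(h_k)\to u(h)=\xi_{n+1}$. A diagonal subsequence gives (i).

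Next let $j\le n_*$ be an integer, and let $j\le m_k\le n_k$ for large $k$. By (3.7) with $\hat x=x_*$, and by (i),

$$\limsup_k\Delta(x_*,\xi_{m_k}^k)\le\lim_k\Delta(x_*,\xi_j^k)=\Delta(x_*,\xi_j).\tag{3.11}$$

If $n_*<\infty$, the right-hand side vanishes for $j=n_*$. Otherwise it tends to zero as $j\to\infty$, by theorem 3.6. Taking $m_k=n_k$ and using (2.3) proves (iii).

For $n\le n_*$, part (ii) follows from (i) and the continuity of $\Delta(x_n,\cdot)$. For $n>n_*$ we have $x_n=x_*$, and (3.11) applies with $j=n_*$ and $m_k=n$.

Under (3.9), every subsequence has a further subsequence satisfying (iii) with the same limit $x^\dagger$. This proves the last assertion. $\square$

## 4. Convergence rate of the asymptotical method

Define a level that does not depend on the noise, and its sublevel set, by

$$M:=\Theta(x_0)+2\rho\|\xi_0\|+\frac Ka\,c_0\rho^2,\qquad\mathcal U_M:=\{x\in\mathcal D(F):\Theta(x)\le M\}.$$

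**Assumption 4.1.** There are $\nu\in(0,2]$ and $R_F>0$ such that

$$D_\xi\Theta(z,x)\le R_F\|F(z)-F(x)\|^\nu\qquad\text{for all }x,z\in\mathcal U_M,\ \xi\in\partial\Theta(x).\tag{4.1}$$

**Theorem 4.2.** *Let assumptions 3.1 and 3.2 and condition (3.5) hold, and let $\delta>0$. Then $x^\dagger$ and $x_{n_\delta}$ belong to $\mathcal U_M$. If assumption 4.1 holds, then*

$$\|x_{n_\delta}-x^\dagger\|\le\sqrt{\frac{R_F(\tau+1)^\nu}{c_0}}\;\delta^{\nu/2}.\tag{4.2}$$

*If $\gamma\le1-2\eta$, then, with or without assumption 4.1, $x_n\in\mathcal U_M$ for all $0\le n\le n_\delta$.*

**Proof.** Since

$$\Theta(z)=\Theta(x_0)+\langle\xi_0,z-x_0\rangle+\Delta(z,\xi_0),$$

the set $\mathcal U_M$ contains every $z\in B$ with $\Delta(z,\xi_0)\le Kc_0\rho^2/a$. This includes $x^\dagger$, because $K/a\ge1$. By (3.7), and (3.8) with $j=0$ and $l=m$, it also includes every $x_m$ with $\|r_m\|=\min_{n\le m}\|r_n\|$. The stopping rule makes $m=n_\delta$ such an index. Under assumption 4.1 we conclude that

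$$c_0\|x_{n_\delta}-x^\dagger\|^2\le\Delta(x^\dagger,\xi_{n_\delta})\le R_F\|y-F(x_{n_\delta})\|^\nu\le R_F(\tau+1)^\nu\delta^\nu.$$

Finally, (3.1) and (3.4) give, as in [15, lemma 3.7],

$$\|r_{n+1}\|\le\|s_n(T_{n+1})\|+\eta\|r_{n+1}-r_n\|\le(\gamma+\eta)\|r_n\|+\eta\|r_{n+1}\|.$$

If $\gamma\le1-2\eta$, the residuals are therefore non-increasing, and every $m\le n_\delta$ is an index of the above kind. $\square$

**Remark 4.3.** In [15, theorem 4.2], estimate (4.1) is assumed on the sublevel set at height

$$M'=\Theta(\hat x)+3\rho\|\xi_0\|+\frac{(1+\eta)(3\tau+1)}{\gamma\tau-1-\eta-\eta\tau}\,c_0\rho^2,$$

where $\hat x$ is any solution with $\Delta(\hat x,\xi_0)\le c_0\rho^2$. The subgradient inequality gives $\Theta(x_0)\le\Theta(\hat x)+\rho\|\xi_0\|$, and

$$\frac Ka=\frac{\tau(1+\gamma+2\eta)}{\gamma\tau-1-\eta-\eta\tau}\le\frac{(1+\eta)(3\tau+1)}{\gamma\tau-1-\eta-\eta\tau}.$$

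Thus $M\le M'$. Assumption 4.1 is therefore implied by the assumption made there, and theorem 4.2 contains that result.
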